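# A SHARP NOISE THRESHOLD FOR OVERFITTING BY BAYESIAN REGRESSION TREES

Claude

*Autonomous unpublished manuscript*

How wrong can the error model be before a Bayesian step-function estimate begins to fit the noise? We study a Gaussian working likelihood with unknown variance. The covariates are uniform on $[0,1]^d$, the regression function is Hölder continuous, and the true errors have bounded densities but may be non-Gaussian and heteroscedastic. Let $\kappa$ be the ratio of the sub-Gaussian variance proxy of the errors to their average variance. For a single tree with Chipman–George–McCulloch splitting probabilities and uniform cuts, there is a transition at $\kappa=5/2$ in every dimension. Below it, the posterior concentrates in the empirical norm at the minimax rate, up to a logarithm. Above it, the error is at least a negative power of $\log n$. For sums of a fixed number of trees (BART), we prove the same failure for $\kappa>5/2$ and the near-minimax rate for $\kappa<3/2$. For the uniform mixture priors of Coram and Lalley, with Gaussian heights, $\kappa>5/2$ makes every geometric hierarchy prior inconsistent, whereas for $\kappa<5/2$ those with small enough mean are consistent.

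*Key words and phrases.* Consistency, misspecification, overfitting, Bayesian CART, BART, large deviations.

## 1. Introduction.

### 1.1. *Overfitting under a working likelihood.*

Coram and Lalley [7], building on work of Diaconis and Freedman [8], showed that a natural prior on step functions needs no complexity penalty. In binary regression on $[0,1]$, its posterior is consistent at every $f\not\equiv1/2$, whatever the tail of the (infinitely supported) prior on the number of jumps. The tail conditions of general theorems such as [2] are unnecessary there. The reason is that models with a positive density of jumps have exponentially smaller predictive probability than sparse ones. Coram and Lalley proposed that such exponential rates decide whether hierarchical Bayes procedures overfit.

A Bernoulli likelihood cannot be wrong, and in [7] the sign of the rate comes from the information inequality. With real responses, step-function priors and their multivariate forms, Bayesian CART [5] and BART [6], are commonly paired with a Gaussian likelihood chosen for convenience. The information inequality is then unavailable. We show that the sign can reverse, and we find where it does so when the jumps are sparse.

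### 1.2. *Regression with step-function priors.*

The following assumptions hold throughout. The data are

$$Y_i=f(X_i)+\xi_i,\qquad \xi_i=\sigma(X_i)\zeta_i,\qquad 1\le i\le n.$$

The $X_i$ are i.i.d. uniform on $[0,1]^d$. The $\zeta_i$ are i.i.d. and independent of the covariates, with mean $0$, variance $1$ and a bounded density. The function $\sigma$ is continuous and positive, and $f$ is Hölder continuous of order $s\in(0,1]$. Put $\bar\sigma^2=\int\sigma^2$ and $\sigma_*=\max\sigma$, and define

$$v=\sigma_*^2\,\sup_{t\ne0}\frac{2\log Ee^{t\zeta_1}}{t^2},\qquad \kappa=\frac{v}{\bar\sigma^2}\in[1,\infty]. \tag{1}$$

The statistician models the $Y_i$ as normal, with means $g(X_i)$ and a common variance. The variance has an inverse gamma prior, and independently $g$ has a prior $\Pi$ of one of two kinds.

A *branching prior* makes $g$ the sum of $T$ independent random step functions, with $T$ fixed. Each is grown from the box $[0,1]^d$. A box of depth $r$ is split with probability $p_r$, in a uniformly chosen coordinate, at a uniformly distributed point of the corresponding side. The terminal boxes receive independent $N(0,\tau^2)$ heights. We assume that $1>p_0\ge p_1\ge\cdots\to0$ and that $p_r\ge c^{r+1}$ for some $c>0$. The standard choice [5, 6] is

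$$p_r=\alpha(1+r)^{-\beta},\qquad 0<\alpha<1,\quad\beta>0. \tag{2}$$

Our cuts are continuous, as in [7], whereas [5, 6] draw them from a finite set.

A *uniform mixture prior* has $d=T=1$. The number of jumps is drawn from a *hierarchy prior* $\nu$, their locations are independent and uniform, and the heights are independent $N(0,\tau^2)$. We assume that $\nu_j\ge(j+2)^{-C(j+1)}$ for some $C$ and all $j\geq 0$. Poisson, geometric and polynomially decaying laws qualify.

Write $\Pi_n$ for the posterior and $\hat f$ for its mean, and set

$$\|h\|_n^2=\frac1n\sum_{i=1}^nh(X_i)^2,\qquad \varepsilon_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}.$$

Up to the logarithm, $\varepsilon_n$ is the minimax rate. Say that *the error is at most* $\delta_n$ if

$$\Pi_n(\|g-f\|_n\le\delta_n)\to1\ \text{ in probability}\quad\text{and}\quad P(\|\hat f-f\|_n\le\delta_n)\to1.$$

Say that *the error is at least* $\delta_n$ if the same holds with both inequalities reversed.

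THEOREM 1. *Let $\Pi$ be the branching prior* (2) *with $T=1$, in any dimension $d$.*

(a) *If $\kappa<5/2$, the error is at most $M\varepsilon_n$ for some constant $M$.*

(b) *If $5/2<\kappa\le\infty$, the error is at least $(\log n)^{-q}$ for every $q>4\beta/(2\kappa-5)$.*

The threshold does not depend on $d$, $f$, $\alpha$, $\beta$ or $\tau$. In particular, (b) applies to $f\equiv0$.

THEOREM 2. *Let $\Pi$ be the branching prior* (2) *with any fixed $T$. The conclusion of Theorem* 1(a) *holds if $\kappa<3/2$, and that of Theorem* 1(b) *holds if $\kappa>5/2$.*

For the priors of [7] the failure is outright inconsistency. Write $[y]=\min(|y|,1)$.

THEOREM 3. *Let $\Pi$ be a uniform mixture prior.*

(a) *If $\kappa<5/2$, there is $K<\infty$, depending only on $\sigma$, $\tau$ and the law of $\zeta_1$, with the following property. If $\sum_jK^j\nu_j<\infty$, then for some $M$ the error is at most $M\varepsilon_n$, and $\Pi_n(\int[g-f]^2\le M^2\varepsilon_n^2)\to1$ in probability.*

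(b) *Suppose that $\kappa>5/2$ and that $\nu_j\ge c^{j+1}$ for some $c>0$ and all $j$. Then for some $\delta>0$ the error is at least $\delta$, and $\Pi_n(\int[g-f]>\delta)\to1$ in probability. In particular, the posterior is not $L^1$-consistent.*

If the errors are not sub-Gaussian, stronger penalties such as Poisson $\nu$ or geometrically decaying $p_r$ do not restore any polynomial rate.

THEOREM 4. *If $\kappa=\infty$, then for each of the priors defined above and every $q>0$, the error is at least $n^{-q}$.*

Familiar error laws fall on both sides of the threshold. Homoscedastic normal and uniform errors have $\kappa=1$. Laplace, logistic and finite-variance Student errors have $\kappa=\infty$. The contaminated normal $(1-\epsilon)N(0,1)+\epsilon N(0,4)$ has $\kappa=4/(1+3\epsilon)$, which exceeds $5/2$ for all $0<\epsilon<1/5$. Exactly normal errors are above the threshold once their largest variance exceeds $5/2$ times their average variance.

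### 1.3. *Relation to other work.*

Near-minimax rates for tree priors were proved by Ročková and van der Pas [18] and Ročková and Saha [17], for correctly specified Gaussian errors. Linero and Yang [15] obtained such rates for tempered posteriors. Reiss and Schmidt-Hieber [16] gave rates for compound Poisson priors, which are close to those of [7], in a correctly specified boundary model.

Under misspecification, Kleijn and van der Vaart [14] showed that a Gaussian likelihood is harmless for light-tailed errors, provided that the model is uniformly bounded and has controlled entropy. The supports of our priors have neither property. Results for tempered posteriors [3, 12] need no entropy bound, but in the present problem they call for a power of the likelihood below $1/\kappa$. Grünwald and Langford [11] constructed misspecified classification problems in which the posterior is inconsistent. Grünwald and van Ommen [13] demonstrated by simulation that heteroscedasticity can make Bayesian linear model selection overfit. It is also well known that least squares segmentation tends to isolate outliers [10]. I know of no earlier result that locates the boundary between the two behaviors for a step-function or tree prior.

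Several tools are borrowed. The division into zones comes from [7, 8], and union bounds weighted by code lengths are standard in model selection [1]. The lower bound uses the rare-stretch strategy for disordered polymers [4]. Its stretches are those of the Erdős–Rényi law [9, 19].

### 1.4. *Overfitting and the constant $5/2$.*

Consider a short run of errors so unusual that it occurs once in $N$ observations. Giving the best such run its own cell multiplies the likelihood by about $N^\kappa$. If cuts already have density $1/N$, each of the two new cuts costs a factor $1/N$. They also divide a long cell in two, and fitting the extra height costs $N^{-1/2}$. The net factor is $N^{\kappa-5/2}$. In the language of [7], when $\kappa>5/2$ the rate function rises with infinite slope at jump density zero, and no geometric penalty can offset this. Section 3 makes the computation rigorous.

The harder task is to show that no other tree does better, in any dimension. We write $5/2=1+1+1/2$ and divide the log-likelihood in these proportions. The first part is controlled in expectation. The second is bounded, uniformly over trees, by the imbalance of the cuts, which the prior on cuts pays for. The third is bounded by a log-determinant, which the prior on heights pays for. Both uniform bounds need the exact leading constant. They are proved in Section 4 and combined in Section 5.

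### 1.5. *Choice of loss, and open cases.*

The empirical norm is the loss used in [17, 18]. The lower bounds of Theorems 1, 2 and 4 are proved only for that loss, and the exponent $q$ in Theorem 1 is not claimed to be optimal. The case $\kappa=5/2$ is left open. So is the range $3/2\le\kappa<5/2$ when $T\ge2$, because the imbalance bound is proved only for one tree.

## 2. Preliminaries.

### 2.1. *Conventions.*

"W.h.p." means with probability tending to one. Constants $c,C$ may change from line to line and do not depend on $n$ or $g$. In $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, a function is identified with its vector of values at the covariates, so $\|h\|^2=n\|h\|_n^2$. We always write $h=g-f$, and we put $\Phi=n\varepsilon_n^2$.

### 2.2. *Trees.*

A function $g$ is understood to come with its trees. The *shape* of a tree is the underlying binary tree together with the direction of each cut. Let $m$ be the total number of leaves. A leaf $J$ has height $w_J$ and contains $n_J\geq0$ covariates. For any node $e$, let $u_e$ be $n$ times its volume. Let $\Psi$ be the $n\times m$ matrix of leaf indicators, and set

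$$B=\log\det(\mathrm{Id}+\Psi^{\mathsf T}\Psi)\le m\log(1+Tn/m). \tag{3}$$

The inequality holds because $\Psi^{\mathsf T}\Psi$ has trace $Tn$.

Suppose now that $T=1$, so that $B=\sum_J\log(1+n_J)$. If the internal node $e$ is cut in proportions $t_e$ and $1-t_e$, define

$$U=\sum_e\log\frac1{t_e(1-t_e)},\qquad V=\sum_J\log(1+u_J),$$

$$\mathcal E=n\int[h]^2,\qquad \rho=\mathcal E+\sum_Jw_J^2.$$

We call $U$ the *imbalance*. If $e'$ and $e''$ are the children of $e$, then $t_e(1-t_e)(1+u_e)^2\le(1+u_{e'})(1+u_{e''})$. Taking logarithms and summing gives

$$\sum_{e\text{ internal}}\log(1+u_e)\le U+V. \tag{4}$$

A partition of an interval is represented by its *balanced tree*, in which a node made of $j$ cells has children made of $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ cells. Given the shape, the $t_e$ are independent under both kinds of prior. They are uniform for a branching prior, and $\mathrm{Beta}(\lfloor j/2\rfloor,\lceil j/2\rceil)$ for a uniform mixture. In both cases,

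$$E_\Pi(e^{\theta U}\mid\text{shape})\le C_\theta^m\qquad(0<\theta<1). \tag{5}$$

For a branching prior with any $T$,

$$\int K^m\,d\Pi<\infty\qquad\text{for every }K\geq1. \tag{6}$$

Indeed, beyond a fixed depth each subtree is dominated by a binary Galton–Watson tree with splitting probability $1/(4K)$, whose leaf count has a finite generating function at $K$.

### 2.3. *The posterior.*

Let the variance prior have shape $a_0/2$ and scale $b_0/2$. Integrating out the variance gives the working density

$$\varphi_g(y)=\frac{b_0^{a_0/2}\,\Gamma((n+a_0)/2)}{\pi^{n/2}\,\Gamma(a_0/2)}\,\big(b_0+\|y-g\|^2\big)^{-(n+a_0)/2}.$$

Put $R=b_0+\|\xi\|^2$, so that $R/n\to\bar\sigma^2$. The improvement of $g$ over $f$ in residual sum of squares is

$$D=2\langle\xi,h\rangle-\|h\|^2.$$

Then $d\Pi_n=Z^{-1}L\,d\Pi$, where

$$L=\frac{\varphi_g(Y)}{\varphi_f(Y)}=(1-D/R)^{-(n+a_0)/2},\qquad Z=\int L\,d\Pi. \tag{7}$$

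LEMMA 1. (a) *W.h.p., $\int\|h\|^2\,d\Pi_n\le Cn$.*

(b) *There is $C_1$, depending only on $\sigma$ and the law of $\zeta_1$, such that for any measurable sets $\mathcal B_n$ of functions, depending on the data only through the covariates, w.h.p.*

$$\int_{\mathcal B_n}L\,d\Pi\le e^{C_1n}\,E\,\Pi(\mathcal B_n).$$

PROOF. (a) $L$ is a decreasing function of $\|Y-g\|^2$. So the posterior mean of $\|Y-g\|^2$ is at most its prior mean, which is $\|Y\|^2+nT\tau^2$.

(b) Given the covariates, $Y$ has density at most $C^n$, and $\varphi_g$ integrates to one. Hence $E\int_{\mathcal B_n}\varphi_g(Y)\,d\Pi\le C^nE\,\Pi(\mathcal B_n)$. By Stirling's formula, $\varphi_f(Y)\ge e^{-Cn}$ w.h.p. Apply Markov's inequality. □

### 2.4. *Codes.*

A *code* on a countable set is a length function $\Lambda$ with $\sum_ae^{-\Lambda(a)}\le1$. Lengths add when an object is described in stages, and each stage may use the earlier ones. For any $\epsilon>0$, an integer $i$ can be described at cost $(1+\epsilon)\log(1+|i|)+C_\epsilon$. The shapes of $T$ trees with $m$ leaves in all cost at most $Cm$.

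LEMMA 2. *Let $\Lambda$ be a code.*

(a) *If $Ee^{S_a}\le1$ for all $a$, then with probability at least $1-1/n$ we have $S_a\le\Lambda(a)+\log n$ for all $a$.*

(b) *Let $v<\infty$, and let $P_a$ be orthogonal projections in $\mathbb R^n$. The projections and the code may depend on the covariates. For each $\epsilon>0$, with probability at least $1-1/n$,*

$$\|P_a\xi\|^2/2v\le(1+\epsilon)(\Lambda(a)+\log n)+C_\epsilon\operatorname{rank}P_a\qquad\text{for all }a.$$

PROOF. Part (a) is Markov's inequality and a union bound. For (b), condition on the covariates and let $G$ be an independent standard normal vector. For $0<\theta<1$, (1) gives

$$Ee^{\theta\|P\xi\|^2/2v}=Ee^{\sqrt{\theta/v}\,\langle\xi,PG\rangle}\le Ee^{\theta\|PG\|^2/2}=(1-\theta)^{-\operatorname{rank}P/2}. \tag{8}$$

Use (a) with $\theta=1/(1+\epsilon)$. □

## 3. Above the threshold.

### 3.1. *A lower bound for the predictive probability.*

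Define the penalty per cut by $\lambda_n=\log(1/p_{\lceil4\log n\rceil})$ for a branching prior, and by $\lambda_n=\max_{j\le n}(j+1)^{-1}\log(1/\nu_j)$ for a uniform mixture. Our assumptions give $\lambda_n\le C\log n$.

PROPOSITION 3. (a) *W.h.p., $\log Z\ge-C\Phi$.*

(b) *For every $\kappa'<\kappa$ there are $N_0$ and $C$ such that, for every sequence $N=N_n\in[N_0,n/\Phi]$, w.h.p.*

$$\log Z\ge\lfloor n/N\rfloor\big\{(\kappa'-5/2)\log N-2\lambda_n\big\}-C\Phi. \tag{9}$$

PROOF. Put $k=\lfloor n/N\rfloor$, which tends to infinity. We exhibit one partition of the sample whose contribution to $Z$ gives (9). Part (a) is the same construction with $k=0$ and Step 2 omitted.

*Step 1: a grid.* Divide $[0,1]^d$ into $m_0$ equal dyadic cubes of side $\eta$, with $m_0\asymp\Phi/\log n$. On each cube, let $f_0$ equal the value of $f$ at its center. Then $\|f_0-f\|^2\le Cn\eta^{2s}\le C\Phi$. By Chebyshev's inequality, $D(f_0)\ge-C\Phi$ w.h.p.

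Also w.h.p., each cube $Q$ contains $n_Q\in[n/2m_0,2n/m_0]$ covariates, and no covariate is within $n^{-3}$ of a grid hyperplane.

*Step 2: unusual runs.* Choose $0<v_1<v/\sigma_*^2$ with $\kappa_1:=v_1\sigma_*^2/\bar\sigma^2>\kappa'$. By (1) and monotone convergence, there are $t$ and $A$ such that

$$z:=E(e^{t\zeta_1};|\zeta_1|\le A)>e^{v_1t^2/2}.$$

Tilt the law of $\zeta_1$ by the density $z^{-1}e^{t\zeta}\mathbf 1\{|\zeta|\le A\}$, and let $a$ be the mean of the tilted law. Its relative entropy is $\mathcal I=ta-\log z$, and

$$0\le\mathcal I<ta-v_1t^2/2\le a^2/2v_1.$$

In particular $a\neq0$. Set $\ell=\lfloor2v_1a^{-2}\log N\rfloor$ and fix a small $\epsilon>0$. Call a run of $\ell$ of the $\zeta_i$ *lucky* if all lie in $[-A,A]$ and their average is within $\epsilon$ of $a$. By a change of measure and the law of large numbers, this has probability at least $e^{-\ell(\mathcal I+o(1))}$ as $\ell\to\infty$. For $N\ge N_0$, that is at least $N^{-1+c}$.

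Order the observations in each cube by their first coordinate. In this order the $\zeta_i$ are i.i.d. and independent of the covariates. Use only the cubes on which $\sigma\ge(1-\epsilon)\sigma_*$; they form a fraction of all cubes that is bounded below. Divide their observations into consecutive runs of length $\ell$, and keep every second run, avoiding the first and last in each cube.

At least $cn/\ell$ runs are kept. For $N_0$ large, the expected number of lucky ones is at least $2k$, so w.h.p. there are at least $k$. Select the first $k$, and let $S$ be the set of their observations. Define the vector $\bar g=f_0+\sigma_*a\mathbf 1_S$. We have

$$\Big|\sum_{i\in S}\xi_i-\sigma_*ak\ell\Big|\le\sigma_*(1+A)\epsilon k\ell,$$

and $f_0-f\to0$ uniformly. Therefore, with $C'$ independent of $\epsilon$,

$$D(\bar g)\ge(1-C'\epsilon)\,\sigma_*^2a^2k\ell-C\Phi. \tag{10}$$

*Step 3: the cuts.* Let the first tree consist of the grid, with each cut placed to within $n^{-3}$, followed by cuts in the $2k$ gaps that border the selected runs. Let the other trees be single leaves.

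The $n_Q+1$ relative spacings $\Delta_i$ of the first coordinates in $Q$ are uniform on a simplex. Given the counts $n_Q$, they are independent of the selection. For any $j$ of them,

$$E\prod\Delta_i^{-1/2}=\pi^{j/2}\frac{\Gamma(n_Q+1)}{\Gamma(n_Q+1-j/2)}\le\{\pi(n_Q+1)\}^{j/2}.$$

By Markov's inequality, the product of the lengths of the $2k$ gaps is w.h.p. at least $(c\eta m_0/n)^{2k}$.

Next we bound the prior density of the cuts. For a branching prior, arrange the $j_Q$ cuts in $Q$ as a balanced tree. Their density is the reciprocal of the product of the lengths of the sides being cut. If $j_{Q,i}$ cuts lie at level $i$, that product is at most

$$\prod_i(2\eta/j_{Q,i})^{j_{Q,i}}\le(C\eta/j_Q)^{j_Q},$$

because the sides at one level are disjoint and $j_{Q,i}=2^i$ except at the last level. The grid cuts have conditional densities at least one. By convexity of $x\log x$, the joint density is at least $(ck/\eta m_0)^{2k}$. For a uniform mixture, $\eta m_0=1$ and the density of the ordered cuts is at least $(2k)!$, so the same bound holds.

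The tree has depth at most $4\log n$ and at most $n$ cuts. Its shape therefore has probability at least $(ce^{-\lambda_n})^{2k+m_0}$. Altogether, the required partition of the sample has prior probability at least

$$(ce^{-\lambda_n}/N)^{2k}e^{-C\Phi}. \tag{11}$$

*Step 4: the heights.* Restrict each height $w_J$ to within $n_J^{-1/2}$ of its value under $\bar g$, or of $0$ in the other trees. The prior density of each height is bounded below there. The first tree has $k$ cells of size $\ell$, and $k+m_0$ other nonempty cells of total size at most $n$. So the volume of this box of heights, times the minimum density on it, is at least

$$c^k(\ell N)^{-k/2}e^{-C\Phi}. \tag{12}$$

The average of $D$ over the box is $D(\bar g)-m/3$. By (7), $\log L\ge(n+a_0)D/2R$, and $(n+a_0)/2R\to1/2\bar\sigma^2$. Jensen's inequality and (10)–(12) now give

$$\log Z\ge k\big\{(1-2C'\epsilon)\kappa_1\log N-\tfrac52\log N-2\lambda_n-\tfrac12\log\ell-C\big\}-C\Phi.$$

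Take $\epsilon$ small and then $N_0$ large. □

### 3.2. *Proofs of the lower bounds.*

LEMMA 4. *Suppose that $\log Z\ge G_n$ w.h.p., where $\Phi\le G_n\le n$. Then for some $c>0$, w.h.p. $\Pi_n(D<cG_n)\le e^{-G_n/2}$, and the error is at least $cG_n/n$.*

PROOF. The set $\{L\le e^{G_n/2}\}$ has posterior mass at most $e^{-G_n/2}$. Off this set, (7) gives

$$2\langle\xi,h\rangle\ge D\ge R\big(1-e^{-G_n/(n+a_0)}\big)\ge cG_n.$$

As $\|\xi\|\le C\sqrt n$ w.h.p., this forces $\|h\|_n\ge cG_n/n$. By Lemma 1(a) and the Cauchy–Schwarz inequality, the exceptional set contributes at most $Cne^{-G_n/4}=o(1)$ in absolute value to the posterior mean of $\langle\xi,h\rangle$. So $\langle\xi,\hat f-f\rangle\ge cG_n$ as well. □

PROOF OF THEOREM 1(b) AND ITS ANALOGUE IN THEOREM 2. Here $\lambda_n=\beta\log\log n+O(1)$. Take $N=(\log n)^q$, and choose $\kappa'<\kappa$ with $(\kappa'-5/2)q>2\beta$. By (9), Lemma 4 applies with $G_n=c(n/N)\log\log n$. □

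PROOF OF THEOREM 4. We may assume $q<2s/(2s+d)$. Take $N=n^q$. Since $\lambda_n\le C\log n$ and $\kappa'$ may be arbitrarily large, Lemma 4 applies with $G_n=(n/N)\log n$. □

PROOF OF THEOREM 3(b). Now $\lambda_n$ is bounded. With $N$ a large constant, Lemma 4 applies with $G_n=cn$. This gives the first claim, and shows that the posterior concentrates on $\{D\ge cn\}$.

For every $g$ we have $D\le\sum_i(2|\xi_i|+\xi_i^2)[h(X_i)]$. For a large constant $A$, the terms with $|\xi_i|>A$ contribute at most $cn/2$ w.h.p. So the posterior concentrates on $\{\sum_i[h(X_i)]\ge c'n\}$ for some $c'>0$.

For a fixed $g$ with $\int[h]\le\delta<c'$, Chernoff's inequality bounds the probability of this last event by $(e\delta/c')^{c'n}$. By Lemma 1(b), such functions contribute at most $e^{C_1n}(e\delta/c')^{c'n}$ to $Z$. This tends to zero if $\delta$ is small, whereas $Z\ge1$ w.h.p. □

## 4. Uniform bounds on the fit to the noise.

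From now on $v<\infty$. The constants in this section do not depend on $f$, $(p_r)$ or $\nu$.

### 4.1. *The determinant bound.*

The *pattern* of $g$ consists of the shapes of its trees and the set of observations in each node. It determines $m$ and $B$.

LEMMA 5. *For every $T$, every $\epsilon>0$ and all values of the covariates, there is a code on patterns with length at most $(1+\epsilon)B+Cm$, where $C=C(\epsilon,d,T)$.*

PROOF. Describe the shapes first. Then visit the internal nodes in a fixed order, parents before children. At a node $e$, the set $S$ of observations in its left child must be chosen from a known nested family. Let

$$A=\mathrm{Id}+\sum_{S'}\mathbf 1_{S'}\mathbf 1_{S'}^{\mathsf T},$$

the sum being over the sets chosen earlier. Put $Q(S)=\mathbf 1_S^{\mathsf T}A^{-1}\mathbf 1_S$, and call $\sum_{i\in S}(\mathrm{Id}-A^{-1})_{ii}$ the *leverage* of $S$.

Record which child has the smaller leverage, and the integer part $i_e$ of twice that leverage. Let $S_1\subset S_2$ be two candidates compatible with this record. Then $S_2\setminus S_1$ has leverage at most $1/2$. Since $\mathrm{Id}-A^{-1}$ is positive semidefinite,

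$$\tfrac12|S_2\setminus S_1|\le Q(S_2\setminus S_1)\le2Q(S_1)+2Q(S_2).$$

So at most $1+8y$ compatible candidates have $Q\le y$. Describing $S$ by its rank in order of increasing $Q$ therefore costs at most $(1+\epsilon)\log(1+Q(S))+C$.

Each step multiplies $\det A$ by $1+Q(S)$. The final matrix is $\mathrm{Id}+\Psi\Xi\Xi^{\mathsf T}\Psi^{\mathsf T}$, where the columns of $\Xi$ indicate the leaves under each left child. With the leaves in their natural order, each column has consecutive ones. All minors of $\Xi$ are thus $0$ or $\pm1$, and the Cauchy–Binet formula gives $\det(\mathrm{Id}+\Xi\Xi^{\mathsf T})\le4^m$. For positive semidefinite $F$ and $G$,

$$\det(\mathrm{Id}+FG)\le\det(\mathrm{Id}+F)\det(\mathrm{Id}+G).$$

Hence $\sum\log(1+Q(S))\le B+m\log4$.

It remains to pay for the $i_e$. Leverages increase from step to step, and the final leverage of the whole sample is at most $m$. In any one tree, at most $m/y$ nodes can have two children of final leverage at least $y$. So at most $2Tm/i$ nodes have $i_e\ge i$, and

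$$\sum_e\log(1+i_e)\le\sum_{i\ge1}2Tm/i^2\le Cm.\qquad\square$$

PROPOSITION 6. *For every $T$ and $\epsilon>0$, w.h.p. all $g$ satisfy*

$$D/2v\le(1+\epsilon)B+C(m+\log n). \tag{13}$$

PROOF. We have $D\le\|P\xi\|^2$, where $P$ projects onto the span of $f$ and the columns of $\Psi$. This projection has rank at most $m+1$ and is determined by the pattern. Apply Lemmas 2(b) and 5. □

### 4.2. *The imbalance bound.*

Describing a pattern exactly is wasteful, because most cuts can be moved a little without much changing $g$. The next lemma shows that, to leading order, an adequate approximate description costs only $U$. Its proof is in the Appendix.

LEMMA 7. *Let $T=1$ and $\epsilon>0$. The tree functions can be divided into countably many nonrandom classes $\mathcal A$, with a code $\Lambda$, representatives $g_{\mathcal A}$ and Borel functions $0\le\omega_{\mathcal A}\le1$, so that every $g\in\mathcal A$ satisfies*

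$$[g-g_{\mathcal A}]\le\omega_{\mathcal A},\qquad n\int\omega_{\mathcal A}^2\le\epsilon\rho+Cm,$$

$$\Lambda(\mathcal A)\le(1+\epsilon)U+\epsilon(V+\rho)+Cm.$$

*Here $C$ depends only on $\epsilon$ and $d$.*

PROPOSITION 8. *Let $T=1$ and $\epsilon>0$. W.h.p. all $g$ satisfy*

$$D/2v\le(1+\epsilon)U+\epsilon\big(B+V+\rho+\|h\|^2\big)+C(m+\log n). \tag{14}$$

PROOF. Apply Lemma 7 with a parameter $\epsilon'$ to be chosen last. For a class $\mathcal A$, write $\omega=\omega_{\mathcal A}$, $W=\{\omega=1\}$ and $h_{\mathcal A}=g_{\mathcal A}-f$. Define

$$\bar D_{\mathcal A}=\sum_{X_i\in W}\xi_i^2+\sum_{X_i\notin W}\big(2\xi_ih_{\mathcal A}(X_i)-h_{\mathcal A}(X_i)^2\big).$$

For $g\in\mathcal A$, the function $\psi=(g-g_{\mathcal A})\mathbf 1_{W^c}$ satisfies $|\psi|\le\omega$, and

$$D\le\bar D_{\mathcal A}+2\langle\xi,\psi\rangle-2\langle h,\psi\rangle+\|\psi\|^2.$$

The vector $\psi$ lies in a space of dimension at most $m+1$ that is determined by the class and the pattern. Let $P$ project onto this space. By Lemmas 2(b) and 5, w.h.p.

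$$\|P\xi\|^2\le C_0\big(\Lambda(\mathcal A)+B+m+\log n\big)$$

for all classes and patterns, with $C_0$ independent of $\epsilon$ and $\epsilon'$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities then give a constant $t$, independent of $\epsilon'$, such that

$$D/2v\le\bar D_{\mathcal A}/2v+t\|\omega\|^2+\epsilon\big(\Lambda(\mathcal A)+B+\|h\|^2+m+\log n\big). \tag{15}$$

The quantity $\bar D_{\mathcal A}/2v+t\|\omega\|^2$ is a sum of $n$ i.i.d. terms. Take the exponential moment of one term at $\theta=1/(1+\epsilon)$, given $X_i=x$. By (1), it is at most $e^{t\omega(x)^2}$ for $x\notin W$. By (8), it is at most $e^t(1-\theta)^{-1/2}$ for $x\in W$. In both cases it is at most $1+C_2\omega(x)^2$, with $C_2$ independent of $\epsilon'$. By Lemma 2(a), w.h.p. all classes satisfy

$$\bar D_{\mathcal A}/2v+t\|\omega\|^2\le(1+\epsilon)\Big(\Lambda(\mathcal A)+\log n+C_2\,n\int\omega^2\Big).$$

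Insert this in (15), take $\epsilon'=\epsilon/(1+C_2)$, and use the bounds of Lemma 7. For $\epsilon\le1$ this gives (14) with an absolute multiple of $\epsilon$ in place of $\epsilon$, which suffices. □

## 5. Below the threshold.

### 5.1. *An upper bound for the integrated likelihood.*

PROPOSITION 9. *Let $0<\kappa'<5/2$ and $T=1$. There are positive constants $K,\epsilon,C$, not depending on $f$, $(p_r)$ or $\nu$, such that if $\int K^m\,d\Pi<\infty$, then w.h.p.*

$$\int\exp\big\{\kappa'D/2v+\epsilon\|h\|^2+\epsilon\mathcal E\big\}\,d\Pi\le n^C. \tag{16}$$

*If $\kappa'<3/2$, the same holds for every $T$, with the term $\epsilon\mathcal E$ omitted.*

PROOF. For a fixed $g$ and $0<\theta<1$, (1) gives

$$E\big(e^{\theta D/2v}\mid X_1,\dots,X_n\big)\le e^{-4c_0\|h\|^2},\qquad c_0=\theta(1-\theta)/8v. \tag{17}$$

Let $T=1$. Write $\kappa'=\theta+\theta+\theta/2$ with $\theta<1$, and fix $\theta_1\in(\theta,1)$. Keep the first part of $\kappa'D/2v$, bound the second by (14), and bound the third by (13). If $\epsilon$ is small, then w.h.p. the integrand in (16) is, for all $g$, at most $n^C$ times

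$$F(g)=C^m\exp\Big\{\frac{\theta D}{2v}+2c_0\|h\|^2+\frac{\theta_1B}{2}+\theta_1U+\epsilon V+2\epsilon\mathcal E+\epsilon\sum_Jw_J^2\Big\}.$$

By Markov's inequality, it is enough to bound $E\int F\,d\Pi$ uniformly in $n$. We integrate over the errors, the covariates, the heights and the cuts, in that order.

By (17), the errors turn the first two terms of the exponent into at most $-2c_0\|h\|^2$.

For the covariates, put $c_1=(1-e^{-4c_0})/4$. Then $Ee^{-4c_0\|h\|^2}\le e^{-4c_1\mathcal E}$. Expanding the product and using the mixed moments of the multinomial law gives

$$Ee^B=E\prod_J(1+n_J)\le\prod_J(1+u_J)=e^V.$$

The Cauchy–Schwarz and Jensen inequalities yield

$$E\exp\{-2c_0\|h\|^2+\theta_1B/2\}\le\exp\{-2c_1\mathcal E+\theta_1V/2\}.$$

For the heights, assume that $2\epsilon\le c_1$ and $\epsilon\le1/4\tau^2$. By Jensen's inequality, $\exp\{-c_1n\int_J[w-f]^2\}$ is at most the average of $\exp\{-c_1u_J[w-f(x)]^2\}$ over $x\in J$. Uniformly in $y$,

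$$\int e^{-c_1u[w-y]^2+\epsilon w^2}\,N(0,\tau^2)(dw)\le C(1+u)^{-1/2}.$$

So the heights contribute at most $C^me^{-V/2}$.

If also $\epsilon\le(1-\theta_1)/2$, what remains is at most $C^me^{\theta_1U}$. By (5), the cuts turn this into at most $K^m$, for a suitable $K$. This proves (16).

For general $T$, write $\kappa'=\theta+\theta/2$ with $\theta<1$. By (13), for small $\epsilon$ the integrand is w.h.p. at most

$$n^CC^m\exp\{\theta D/2v+2c_0\|h\|^2+B/2\}.$$

Condition on the covariates and apply (17). The Gaussian integral of $e^{-2c_0\|h\|^2}$ over the heights is at most

$$\det(\mathrm{Id}+4c_0\tau^2\Psi^{\mathsf T}\Psi)^{-1/2}\le C^me^{-B/2}.$$

Again at most $K^m$ remains. □

### 5.2. *Proofs of the upper bounds.*

PROOF OF THEOREMS 1(a), 3(a) AND THE REST OF THEOREM 2. Choose $\kappa'>\kappa$ in the range allowed by Proposition 9. All statements below hold w.h.p.

By (3) and (13), the supremum of $D/n$ over $\{m\le\delta n\}$ can be made as small as we like by choosing $\delta>0$ small. For $D\ge0$, (7) gives $\log L\le(n+a_0)D/2(R-D)$. Since $R/n\to\bar\sigma^2$ and $\kappa'/v>1/\bar\sigma^2$, we can fix $\delta$ so that

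$$L\le\exp\{\kappa'\max(D,0)/2v\}\qquad\text{whenever }m\le\delta n. \tag{18}$$

Enlarge $K$ so that $\delta\log K\ge C_1+2$. Then $\int K^m\,d\Pi<\infty$, by (6) or by the hypothesis of Theorem 3(a). Recall from Proposition 3(a) that $Z\ge e^{-C\Phi}$, and that $\Phi=o(n)$.

*The end zone $m>\delta n$.* Its prior mass is $O(K^{-\delta n})$. By Lemma 1(b), it contributes at most $e^{-n}$ to $Z$. Its posterior mass is therefore at most $e^{-\Phi}$.

*The remaining zone $m\le\delta n$.* By (7), the set $\{D<-C_3\Phi\}$ has posterior mass at most $e^{C\Phi}(1+C_3\Phi/R)^{-n/2}$. This is at most $e^{-\Phi}$ for a large constant $C_3$. Off that set, (18) gives $L\le\exp\{\kappa'D/2v+C\Phi\}$. By (16), the part where $\|h\|^2>M^2\Phi$ has posterior mass at most

$$n^C\exp\{C\Phi-\epsilon M^2\Phi\},$$

which is at most $e^{-\Phi}$ for large $M$. When $T=1$, the same bound applies to the part where $\mathcal E>M^2\Phi$.

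This proves the statements about $\Pi_n$, with exceptional mass at most $3e^{-\Phi}$. Finally, Lemma 1(a) gives $\|\hat f-f\|_n\le M\varepsilon_n+Ce^{-\Phi/2}\le2M\varepsilon_n$. □

## APPENDIX: PROOF OF LEMMA 7

We first locate every box to a fixed relative precision, at a cost of about $U$. A cut with a large jump across it needs more precision than that. The key estimate, (A.4), shows that such cuts are nearly the same in all functions of a class, because these functions are all close to $f$. The extra precision is therefore cheap.

Constants written $C_d$ depend only on $d$. An internal node $e$ is cut in direction $j_e$ at the point $x_e$, and its side in that direction has length $H_e$.

*Step 1: coarse classes.* Record the shape and $\bar\rho=\lceil\rho\rceil$, at cost at most $\epsilon\rho+Cm$. Then visit the nonroot nodes, parents first. Let $I$ be the side of the node in the direction in which its parent was cut. Record the integer $k(I)$ with

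$$2^{-k(I)}\le|I|/32<2^{1-k(I)},$$

and the dyadic intervals of length $2^{-k(I)}$ that contain the two endpoints of $I$.

The corresponding side $I'$ of the parent is $[0,1]$ or has already been recorded. Put $i=k(I)-k(I')$, so that $1\le2^i\le2|I'|/|I|$. Given $i$, the record has at most $C2^i$ possible values. Its cost is thus at most $(1+\epsilon)\log(|I'|/|I|)+C$. These costs sum to at most $(1+\epsilon)U+Cm$.

Functions with the same record form a *coarse class*. For two of its members, corresponding endpoints of any side differ by at most $1/32$ of the length of that side in either tree. In particular, corresponding nodes have comparable sides, and they overlap in a fixed fraction of their volume.

Let $\gamma_e$ be the distance from $x_e$ to the nearest of the following points: the endpoints of the side of $e$, and the cuts in direction $j_e$ at descendants of $e$. Then $\gamma_e$ is the length of a recorded side with endpoint $x_e$. Indeed, it is a side of a child of $e$, or of a child of the descendant with the nearest cut. Which cut supplies a given endpoint is determined by the shape. Hence two members of a coarse class satisfy

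$$|x_e-x_e'|\le\min(\gamma_e,\gamma_e')/32. \tag{A.1}$$

Also, if $b$ is a descendant of $e$ and $j_b=j_e$, then

$$|x_e-x_b|\ge\max(\gamma_e,\gamma_b). \tag{A.2}$$

In each coarse class fix a reference member $g^0$, and mark its parameters with a superscript $0$. The function $[\cdot]$ is subadditive, so every member $g$ satisfies

$$n\int[g-g^0]^2\le4\bar\rho,\qquad\sum_J(w_J-w_J^0)^2\le4\bar\rho. \tag{A.3}$$

*Step 2: cuts with large jumps cannot move far.* For a node $e$ of $g$, let $g_e$ be the function on the whole cube that is computed by the decision rules of the subtree at $e$. For an internal node with children $e'$ and $e''$, put $\delta_e=[g_{e'}-g_{e''}]$. This function does not depend on the coordinate $z_{j_e}$ as long as $|z_{j_e}-x_e|<\gamma_e$. We regard it there as a function of the other $d-1$ coordinates.

Let $F_e$ be the projection of the box $e$ onto those coordinates. If $d=1$, take it to be a point of mass one. Form $F_e^-\subset F_e\subset F_e^+$ by moving each cut $x_a$ that bounds $F_e$ inward or outward by $\gamma_a/32$. The side of $F_e$ that ends at $x_a$ has length at least $\gamma_a$, and $\delta_e$ is constant in direction $j_a$ within distance $\gamma_a$ of $x_a$. Treating one coordinate at a time, we obtain

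$$\int_{F_e^+}\delta_e^2\le2^{d-1}\int_{F_e^-}\delta_e^2.$$

Put $\Delta_e=|x_e-x_e^0|$. Over an interior point $y$ of $F_e^-$, consider the segment $|z_{j_e}-x_e|<\Delta_e$. By (A.1), it lies in the node $e$ of both trees. The function $g^0$ is constant on it, since $x_e^0$ is one of its ends and $2\Delta_e<\gamma_e^0$. The function $g$ is constant on each half, and the truncated difference of its two values is $\delta_e(y)$. So the integral of $[g-g^0]^2$ along the segment is at least $\Delta_e\delta_e(y)^2/2$.

Segments of distinct nodes with the same direction are disjoint. This follows from (A.2) if one node descends from the other, and otherwise the boxes themselves are disjoint. Integrating over $y$, summing over $e$ and using (A.3) gives

$$n\sum_e\Delta_e\int_{F_e^+}\delta_e^2\le C_d\,\bar\rho. \tag{A.4}$$

*Step 3: fine classes.* For each internal node, record whether $\Delta_e\le H_e^0/(1+u_e^0)$. If not, record the sign of $x_e-x_e^0$ and the integer part of $\log(H_e^0/\Delta_e)/\log(1+\epsilon)$. There are at most $C(1+\log(1+u_e^0))$ possibilities, so the cost is at most $\epsilon\log(1+u_e)+C$. By (4), these costs sum to at most $\epsilon(U+V)+Cm$.

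For each leaf, put $y_J=w_J-w_J^0$ and record $\lfloor(1+u_J^0)^{1/2}y_J\rfloor$. Since

$$(1+u)^{1/2}|y|\le(1+u[y]^2)^{1/2}(1+|y|),$$

the cost is at most $\epsilon(u_J^0[y_J]^2+y_J^2)+C$. Corresponding leaves of $g$ and $g^0$ overlap in a fixed fraction of their volume. By (A.3), these costs therefore sum to at most $C_d\epsilon\bar\rho+Cm$.

The functions that share all of these records form a class $\mathcal A$. Adding the costs, every member satisfies

$$\Lambda(\mathcal A)\le(1+2\epsilon)U+\epsilon V+C_d\,\epsilon\rho+Cm. \tag{A.5}$$

*Step 4: the envelope.* Fix any member $g=g_{\mathcal A}$ as representative, and let $g'$ be another member. By (A.1) and Step 3, their cuts at $e$ differ by at most

$$b_e=\min\Big\{\frac{\gamma_e}{32},\ \epsilon\Delta_e+\frac{2H_e^0}{1+u_e^0}\Big\}.$$

Their heights at $J$ differ by at most $(1+u_J^0)^{-1/2}$. Let $S_e$ be the slab $|z_{j_e}-x_e|\le b_e$ over $F_e^+$. Let $J^+$ be the box concentric with the leaf $J$ of $g$ and with twice its sides.

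Follow a point $z$ down the tree of $g'$, through the nodes $e_0,e_1,\dots,e_r=J$. Then $z\in J^+$, and

$$g(z)-w_J=\sum_{i<r}\big(g_{e_i}(z)-g_{e_{i+1}}(z)\big).$$

A term vanishes unless the two trees send $z$ to different children of $e_i$. In that case $z\in S_{e_i}$, and the truncated modulus of the term is $\delta_{e_i}(z)$. By (A.2), this happens at most once in each direction. Consequently $[g-g']\le\omega_{\mathcal A}$, where

$$\omega_{\mathcal A}^2=\min\Big\{1,\ (d+1)\Big(\sum_e\delta_e^2\,\mathbf 1_{S_e}+\sum_J\frac{\mathbf 1_{J^+}}{1+u_J^0}\Big)\Big\}.$$

We have $nH_e^0|F_e^+|\le C_du_e^0$ and $n|J^+|\le C_du_J^0$. So (A.4) yields

$$n\int\omega_{\mathcal A}^2\le C_d(\epsilon\bar\rho+m).$$

Every member of the class has $\bar\rho\le\rho+1$. Together with (A.5), this proves the lemma after $\epsilon$ is divided by a constant depending on $d$. □

## REFERENCES

[1] BARRON, A., BIRGÉ, L. and MASSART, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

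[2] BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

[3] BHATTACHARYA, A., PATI, D. and YANG, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47** 39–66.

[4] BODINEAU, T. and GIACOMIN, G. (2004). On the localization transition of random copolymers near selective interfaces. *J. Stat. Phys.* **117** 801–818.

[5] CHIPMAN, H. A., GEORGE, E. I. and MCCULLOCH, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.* **93** 935–948.

[6] CHIPMAN, H. A., GEORGE, E. I. and MCCULLOCH, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* **4** 266–298.

[7] CORAM, M. and LALLEY, S. P. (2006). Consistency of Bayes estimators of a binary regression function. *Ann. Statist.* **34** 1233–1269.

[8] DIACONIS, P. and FREEDMAN, D. A. (1993). Nonparametric binary regression: A Bayesian approach. *Ann. Statist.* **21** 2108–2137.

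[9] ERDŐS, P. and RÉNYI, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23** 103–111.

[10] FEARNHEAD, P. and RIGAILL, G. (2019). Changepoint detection in the presence of outliers. *J. Amer. Statist. Assoc.* **114** 169–183.

[11] GRÜNWALD, P. and LANGFORD, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.* **66** 119–149.

[12] GRÜNWALD, P. and MEHTA, N. A. (2020). Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *J. Mach. Learn. Res.* **21** Paper 56.

[13] GRÜNWALD, P. and VAN OMMEN, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* **12** 1069–1103.

[14] KLEIJN, B. J. K. and VAN DER VAART, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

[15] LINERO, A. R. and YANG, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. Ser. B* **80** 1087–1110.

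[16] REISS, M. and SCHMIDT-HIEBER, J. (2020). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Ann. Statist.* **48** 1432–1451.

[17] ROČKOVÁ, V. and SAHA, E. (2019). On theory for BART. In *Proc. 22nd International Conference on Artificial Intelligence and Statistics*. arXiv:1810.00787.

[18] ROČKOVÁ, V. and VAN DER PAS, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* **48** 2108–2131.

[19] SHAO, Q.-M. (1995). On a conjecture of Révész. *Proc. Amer. Math. Soc.* **123** 575–582.
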